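# Hardness of integer knapsack problems with proportional *S*-curve return functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the division of a budget \(A\), in whole units, among \(N\) instruments with *S*-curve returns. We prove that the problem is NP-hard even when all returns are multiples of one symmetric *S*-curve made of two parabolic arcs. This case is polynomially solvable if the investments are continuous or the multiples are equal. The integer problem is also NP-hard for quadratic returns of which only one is non-concave, and for three instruments with polynomial returns of degree at most four. Finally, suppose that satisfiability of CNF formulas of unrestricted width admits no exponential improvement on exhaustive search. Then, for multiples of the two-arc curve, the best running-time exponents are exactly \(1\) in \(A\) for exact algorithms and \(1/2\) in \(1/\varepsilon\) for approximation schemes.

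*Keywords:* Non-linear programming; Integer programming; Computational complexity; Resource allocation

## 1. Introduction and motivation

A firm that advertises in several markets may expect a response of the same shape in each, with increasing returns at first and saturation later. If the markets differ only in the profit earned per sale, their return functions are multiples of one *S*-curve. This is among the simplest allocation models with unequal markets, and it appears easy, because a more profitable market never needs to receive less than a less profitable one.

Ağralı and Geunes [3] showed that the knapsack problem with arbitrary *S*-curves is NP-hard. They also proved that some optimal solution has at most one instrument strictly inside the convex part of its curve. With this property they solved the continuous problem for curves that are identical or differ by additive constants, under a uniqueness condition on the stationary points. Their example is a curve with a quadratic convex part and a quadratic concave part. For integer investments they gave a pseudo-polynomial algorithm, whose running time can be cubic in the budget, and a fully polynomial time approximation scheme.

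Their hardness proof encodes the choice of which instruments to fund. One might therefore hope for a polynomial algorithm whenever that choice is easy: when the curves are ranked, when only one is non-concave, or when there are very few. We show that the integer problem is NP-hard in all three situations:

1. All returns are positive multiples of one symmetric *S*-curve made of two parabolic arcs (Theorem 2).
2. All returns are quadratic on \([0,A]\), and all but one are concave (Theorem 1).
3. There are three instruments, and their returns are polynomials of degree at most four on \([0,A]\). Alternatively, the returns are \(\mu,2\mu,4\mu\) for one piecewise polynomial *S*-curve \(\mu\) of degree at most four (Theorem 4).

The difficulty comes from rounding. One instrument with increasing returns can cancel the combined decreasing returns of all the others. The continuous problem then has a long, almost level ridge of good solutions, and the integer problem asks where this ridge passes closest to an integer point. We show that this question can encode satisfiability. The encoding is economical enough to give tight conditional bounds on the running time in case 1 (Theorem 3).

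Section 2 discusses earlier work. Section 3 formulates the problem and records the algorithmic bounds against which our results should be measured. Section 4 treats quadratic curves, Section 5 treats three instruments, and Section 6 concludes.

## 2. Literature review

Integer allocation with concave returns is solvable in time polynomial in \(N\) and \(\log A\), as shown by Frederickson and Johnson [11]. The study of convex–concave returns goes back to Ginsberg [12] in production and Lodish [15] in sales planning. Following [3], Srivastava and Bullo [19] developed approximation algorithms for sigmoid utilities.

The hardness proofs that we know for separable allocation of a single budget use one non-concave function for each item of a knapsack or subset sum instance. This is true of [3], of Eisenbrand et al. [7, Section 5.1], and of the recent proof by Slavík and Švígler [18] for a prescribed family of functions. These reductions apply to continuous and integer investments alike. They do not cover a bounded number of non-concave functions, or a class whose continuous version is easy.

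Our tools come from number theory. Stockmeyer and Meyer [20] encoded satisfiability in simultaneous incongruences, and Lagarias [14] proved that simultaneous Diophantine approximation is hard. Eisenbrand and Rothvoß [8] and Ekberg and Yi [9] used such problems to obtain hardness for sums of periodic demands in real-time scheduling. The use of many shifted copies of one periodic function in Lemma 3 is close in spirit to [9].

For a fixed number of variables, De Loera et al. [5] showed that minimizing a quartic over the integer points of a rectangle is NP-hard. They square an equation of Manders and Adleman [16], which gives a non-separable objective. Section 5 starts from the same square and reproduces it, up to a controlled error, with three separate return functions. On the positive side, Del Pia et al. [6] minimize cubics over the integer points of a polygon in polynomial time. Ari and Hildebrand [4] do the same for quadratics over polytopes of any fixed dimension.

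Abboud et al. [1] ruled out subset sum algorithms with exponent below one in the target, assuming the strong exponential time hypothesis. That hypothesis concerns formulas of fixed clause width, for which subexponential algorithms have since been announced (see [13]). We do not use it. Theorem 3 reduces from formulas of unrestricted width, for which we know of no algorithm with running time \((2-\delta)^n\).

Our contributions are Theorems 1–4. To our knowledge, they are the first hardness results for this allocation problem with proportional curves, with a single non-concave curve, or with a fixed number of explicitly given polynomial curves. The algorithms in Proposition 1 use standard techniques and are included to show where the lower bounds are sharp.

## 3. Problem description, formulation, and solvable cases

An *S*-curve is a continuous, non-negative, non-decreasing function on \([0,\infty)\) that is convex on \([0,\beta]\) and concave on \([\beta,\infty)\) for some \(\beta\ge0\). All our curves are piecewise polynomial. They are given by listing their rational breakpoints and all their coefficients in binary. For a positive integer \(A\), the integer problem of [3] is:

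**[KPSI]** Maximize \(\displaystyle\sum_{i=1}^N\mu_i(a_i)\)

Subject to: \(\displaystyle\sum_{i=1}^N a_i\le A,\qquad a_i\in\mathbb Z_+,\quad i=1,\dots,N.\)

The symmetric quadratic *S*-curve with saturation level \(\gamma>0\) is

\[
\sigma_\gamma(a)=
\begin{cases}
a^2, & 0\le a\le\gamma/2,\\
\gamma^2/2-(\gamma-a)^2, & \gamma/2\le a\le\gamma,\\
\gamma^2/2, & a\ge\gamma.
\end{cases}
\]

Up to the units on the two axes, this is a single fixed curve. Its derivative is 2-Lipschitz, and

\[
\tfrac12\min\{a,\gamma\}^2\le\sigma_\gamma(a)\le a^2. \tag{1}
\]

We write **[PQ]** for the proportional quadratic case of [KPSI], in which \(\mu_i=c_i\sigma_\gamma\). Its input consists of \(A\) and the positive rationals \(\gamma,c_1,\dots,c_N\).

**Proposition 1.**

(a) *The continuous relaxation of [PQ] can be solved in \(O(N\log N)\) arithmetic operations.*

(b) *[KPSI] with identical curves can be solved in polynomial time.*

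(c) *[KPSI] can be solved in \(O(NA\log(A+1))\) arithmetic operations and function evaluations.*

(d) *For \(0<\varepsilon\le1/2\), a \((1-\varepsilon)\)-approximate solution of [PQ] can be found in \(O(N^{5/2}\varepsilon^{-1/2}\log(N/\varepsilon))\) arithmetic operations.*

The proof is in the Appendix. In the reductions we number the instruments from \(0\). The next lemma allows us to disregard monotonicity when constructing curves.

**Lemma 1.** *Let \(\phi_0,\dots,\phi_M\) be rational polynomials and \(B\) a positive integer. Suppose that \(\phi_0\) is convex on \([0,B]\) and the others are concave there. Then maximizing \(\sum_i\phi_i(a_i)\) over non-negative integers with \(\sum_i a_i=B\) reduces in polynomial time to [KPSI] with budget \(B\) and curves*

\[
\nu_i(a)=a+\kappa\bigl(\phi_i(a)-\phi_i(0)\bigr),\qquad 0\le a\le B,
\]

*extended as constants beyond \(B\). Here \(\kappa>0\), and \(0.9\le\nu_i'\le1.1\) on \((0,B)\).*

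**Proof.** Use the coefficients to compute a rational \(\kappa>0\) with \(|\kappa\phi_i'|\le0.1\) on \([0,B]\) for all \(i\). Then \(\nu_0\) is an *S*-curve with \(\beta=B\), and the other \(\nu_i\) are concave *S*-curves. Every optimal allocation spends the whole budget. On such allocations the total return is a constant plus \(\kappa\sum_i\phi_i(a_i)\). □

We also use the weighted variance identity. For \(w_i>0\) and real \(\xi_i\), let \(\rho=\sum_i1/w_i\) and \(z=\rho^{-1}\sum_i\xi_i/w_i\). Then

\[
\sum_i\frac{\xi_i^2}{w_i}-\rho z^2
=\sum_i\frac{(\xi_i-z)^2}{w_i}
=\min_{t\in\mathbb R}\sum_i\frac{(\xi_i-t)^2}{w_i}. \tag{2}
\]

## 4. Hardness with quadratic return functions

The ideal investment in a concave quadratic instrument is an affine function of the shadow price of the budget. The loss from rounding that investment is therefore periodic in the price. We first show that sums of these losses can encode satisfiability, and then realize them in [KPSI].

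### 4.1. Encoding incongruences in rounding losses

A *system* is a non-empty list of integer pairs \((r_h,q_h)\) with \(q_h\ge3\) and \(0\le r_h<q_h\). It is *solvable* if some integer \(j\) satisfies \(j\not\equiv r_h\pmod{q_h}\) for every \(h\). Put

\[
H=\sum_h q_h,\qquad L=\operatorname{lcm}_h q_h,
\]

and note that \(L\le2^H\). The following lemma is the encoding of Stockmeyer and Meyer [20], with variables grouped into blocks to keep \(L\) small. Throughout, we delete tautological clauses and repeated literals, and we decide directly any formula with no clauses or with an empty clause.

**Lemma 2.** *Given a CNF formula with \(n\) variables and \(m\) clauses of width at most \(k\), one can construct a system that is solvable exactly when the formula is satisfiable, and for which*

\[
H\le m\,n^{O(k)},\qquad L\le2^{\,n+O(n/\log n)}.
\]

*The construction takes time polynomial in \(m\,n^k\).*

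**Proof.** We may assume that \(n\) is large. Let \(b=2\lceil\log_2n\rceil\), and divide the variables into \(\lceil n/b\rceil\) blocks of size at most \(b\). Give each block its own prime \(p\) between \(2^b\) and \(2^{b+1}\). There are enough such primes by the prime number theorem.

An integer \(j\) assigns to the variables of a block the low-order bits of \(j\bmod p\). By the Chinese remainder theorem, every truth assignment arises from some \(j\).

For each clause, let \(q\le2^{k(b+1)}\) be the product of the primes of the blocks that it meets. Whether the clause holds depends only on \(j\bmod q\). List \((r,q)\) for every residue \(r\) that falsifies it. Then \(H\le m\,2^{2k(b+1)}\) and \(L\le2^{(b+1)\lceil n/b\rceil}\). □

Taking \(k=3\) shows that any reduction from systems that runs in time polynomial in \(H\) proves NP-hardness.

Let \(\|x\|\) denote the distance from \(x\) to the nearest integer. The function \(\|x\|^2\) is 1-Lipschitz and is at most \(1/4\).

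**Lemma 3.** *Given a system, put \(M=H+H^2\). In time polynomial in \(H\) one can construct a rational \(T\) and a function*

\[
\Psi(t)=\sum_{i=1}^M P_i\left\|\frac{t-\theta_i}{P_i}\right\|^2
\]

*with the following properties.*

(i) *Each \(P_i\) is a positive integer dividing \(L\), and each \(\theta_i\in[0,P_i)\) is rational. Some \(P_i\) equals \(1\), and \(W:=\sum_iP_i\le2M\).*

(ii) *If the system is solvable, then \(\Psi(j)=T\) for some integer \(0\le j<L\).*

(iii) *Otherwise, \(\Psi(t)\ge T+7/4\) for every real \(t\).*

**Proof.** Let \(e_q(t)=q\|t/q-1/2\|^2\). This function has period \(q\), is 1-Lipschitz, and equals \((t-q/2)^2/q\) on \([0,q]\). Its second difference is therefore \(2/q\) at integers not divisible by \(q\). Also, \(e_q(0)=q/4\) and \(e_q(\pm1)=q/4-1+1/q\). Hence, for every integer \(j\),

\[
2e_q(j)-e_q(j-1)-e_q(j+1)=2\cdot\mathbf 1[q\mid j]-\frac2q. \tag{3}
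\]

For a pair \((r,q)=(r_h,q_h)\), define

\[
F_h(t)=\sum_{s=0}^{q-1}e_q(t-s)+2e_q(t-r)-e_q(t-r-1)-e_q(t-r+1).
\]

Since \(q\ge3\), the two negative terms cancel distinct terms of the sum. Thus \(F_h\) is a sum of exactly \(q\) translates of \(e_q\), counted with repetition. Each has the form \(q\|(t-\theta)/q\|^2\) with \(0\le\theta<q\).

At an integer \(j\), the sum over \(s\) does not depend on \(j\). By (3),

\[
F_h(j)=T_h+2\cdot\mathbf 1[j\equiv r\ (\mathrm{mod}\ q)],
\qquad T_h=\sum_{s=0}^{q-1}e_q(s)-\frac2q.
\]

Set \(T=\sum_hT_h\) and

\[
\Psi(t)=\sum_hF_h(t)+H^2\|t\|^2,
\]

where the last summand is counted as \(H^2\) terms of period one. There are \(M\) terms, and \(W=\sum_hq_h^2+H^2\le2H^2\le2M\). This proves (i). A solvable system has a solution in \([0,L)\), which gives (ii).

For (iii), write \(t=j+\delta\) with \(j\) an integer and \(|\delta|\le1/2\). The integer \(j\) violates an incongruence, and \(\sum_hF_h\) is \(H\)-Lipschitz. Hence

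\[
\Psi(t)\ge T+2-H|\delta|+H^2\delta^2\ge T+7/4. \qquad\square
\]

### 4.2. A single non-concave instrument

**Theorem 1.** *[KPSI] is NP-hard when every return function is a quadratic polynomial on \([0,A]\) and all but one are concave.*

**Proof.** Take the data of Lemma 3, and set

\[
A=2ML,\qquad \rho=\sum_{i=1}^M\frac1{P_i},\qquad \omega=\sum_{i=1}^M\frac{\theta_i}{P_i}.
\]

Define

\[
\phi_0(a)=\frac{(A-a+\omega)^2}{\rho},\qquad
\phi_i(a)=-\frac{(P_ia+\theta_i)^2}{P_i}\quad(1\le i\le M).
\]

Consider an integer allocation of exactly \(A\) units, and let \(\xi_i=P_ia_i+\theta_i\) for \(i\ge1\). Then \(A-a_0+\omega=\sum_i\xi_i/P_i\), so (2) gives

\[
\sum_{i=0}^M\phi_i(a_i)=-\min_t\sum_{i=1}^M\frac{(P_ia_i+\theta_i-t)^2}{P_i}. \tag{4}
\]

The sum on the right is at least \(\Psi(t)\). If the system is unsolvable, (4) is therefore at most \(-T-7/4\).

If it is solvable, take \(t=j+L\), with \(j\) as in Lemma 3(ii). For \(i\ge1\), let \(a_i\) be an integer nearest to \((t-\theta_i)/P_i\). Then \(0\le a_i\le2L\), so \(a_0=A-\sum_{i\ge1}a_i\) is non-negative. For this allocation, (4) is at least \(-\Psi(j+L)=-T\). Lemmas 1 and 2 complete the proof. □

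### 4.3. Proportional curves of a fixed shape

The preceding construction chooses the offsets \(\theta_i\) freely. In [PQ] the concave parabolas share their vertex, so this freedom is absent. We recover it by working at a large shadow price, where a tiny change in a period produces any desired offset. The weight of instrument \(0\) is then chosen to keep the price near that value.

**Theorem 2.** *[PQ] is NP-hard.*

**Proof.** *Construction.* Take the data of Lemma 3. All sums below run over \(1\le i\le M\). Set

\[
R=L+2W,\qquad d=1/R,\qquad Z=10W^2R,
\]

and define

\[
n_i=\left\lceil d+\frac{Z+\theta_i}{P_i}\right\rceil,\qquad
c_i=\frac{Z+\theta_i}{n_i-d},\qquad
\rho=\sum_i\frac1{c_i},\qquad
c_0=\frac{Z}{\rho Z+Md}.
\]

The instance has weights \(c_0,\dots,c_M\). Its saturation level and budget are

\[
\gamma=\Gamma-d,\qquad A=M\Gamma,\qquad\text{where }\Gamma=6MZ+1.
\]

It can be constructed in time polynomial in \(H\), and \(A\le L\,H^{O(1)}\).

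The choice of \(n_i\) gives \(1/P_i\le1/c_i\le1/P_i+1/Z\). Consequently

\[
\tfrac12\le c_i\le P_i,\qquad P_i-c_i\le P_i^2/Z,\qquad \rho\ge1,\qquad c_0<1/\rho\le c_i .
\]

Let \(\widetilde\Psi(t)=\sum_ic_i\|(t-\theta_i)/c_i\|^2\). Comparing it with \(\Psi\) term by term gives

\[
|\widetilde\Psi(t)-\Psi(t)|
\le\sum_i\left(\frac{P_i^2}{4Z}+\frac{P_i|t-\theta_i|}{Z}\right)
\le\frac{W(|t|+2W)}{Z}. \tag{5}
\]

*The loss function.* For \(k\in\mathbb Z^M\), define

\[
E(k)=\sum_ic_i(k_i-d)^2-c_0\Bigl(\sum_ik_i\Bigr)^2+MdZ.
\]

Put \(\xi_i=c_i(k_i-d)\) and \(z=\rho^{-1}\sum_i\xi_i/c_i\), so that \(\sum_ik_i=\rho z+Md\). Expanding both sides verifies that

\[
\rho z^2-c_0(\rho z+Md)^2+MdZ=\eta(z-Z)^2,
\qquad \eta=\frac{\rho Md}{\rho Z+Md}.
\]

Since \(Md\le1\le\rho Z\), we have \(Md/(2Z)\le\eta\le Md/Z\). By (2) and the definition of \(c_i\),

\[
E(k)=\sum_i\frac{(\xi_i-z)^2}{c_i}+\eta(z-Z)^2,
\qquad \xi_i=Z+\theta_i+c_i(k_i-n_i). \tag{6}
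\]

Let \(C=MdZ+(\gamma^2/2)\sum_ic_i\). We show that the optimal return is at least \(C-T-1/4\) if the system is solvable, and at most \(C-T-5/4\) otherwise.

*Solvable systems.* Take \(j\) from Lemma 3(ii), and choose \(k_i-n_i\) to be an integer nearest to \((j-\theta_i)/c_i\). Then \(|\xi_i-Z-j|\le c_i/2\). Every \(\xi_i\), and hence their weighted mean \(z\), lies within \(R\) of \(Z\).

The integer \(k_i=d+\xi_i/c_i\) is therefore positive and at most \(1+2(Z+R)\le3Z\). Allocate

\[
a_0=\sum_ik_i,\qquad a_i=\Gamma-k_i\quad(1\le i\le M). \tag{7}
\]

This spends exactly \(A\), and \(0<a_0\le\gamma/2\le a_i\le\gamma\). Its return is thus exactly \(C-E(k)\).

By the minimum property in (2), the sum in (6) does not decrease when \(z\) is replaced by \(Z+j\). Using (5), we obtain

\[
E(k)\le\widetilde\Psi(j)+\eta R^2\le T+\frac{WR}{Z}+\frac{MR}{Z}\le T+\frac14 .
\]

*Unsolvable systems.* For any \(k\in\mathbb Z^M\), let \(t=z-Z\). By (6), \(E(k)\ge\widetilde\Psi(t)+\eta t^2\). Lemma 3(iii) and (5) now give

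\[
\begin{aligned}
E(k)&\ge T+\frac74-\frac{2W^2}{Z}-\frac{W|t|}{Z}+\eta t^2\\
&\ge T+\frac74-\frac{2W^2}{Z}-\frac{W^2}{4\eta Z^2}\\
&\ge T+\frac74-\frac1{5R}-\frac1{20M}\ \ge\ T+\frac32 .
\end{aligned}
\]

It remains to relate an optimal allocation to \(E\). We may assume that no instrument receives more than \(\Gamma\), because the curve is constant from \(\gamma\) onward. We may also assume that the whole budget is spent, because \((M+1)\Gamma\ge A\). Since \(c_0\) is the smallest weight, an exchange lets us assume that \(a_0\) is the smallest investment.

The allocation then has the form (7) with all \(k_i\ge0\). From \(k_i\le a_0\le a_i=\Gamma-k_i\) we get \(a_i\ge\Gamma/2>\gamma/2\) for \(i\ge1\). Hence \(\sigma_\gamma(a_i)\) equals \(\gamma^2/2-(k_i-d)^2\) if \(k_i\ge1\), and exceeds this expression by \(d^2\) if \(k_i=0\). By (1), \(\sigma_\gamma(a_0)\le a_0^2\). Since \(d^2W\le1/4\), the return is at most

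\[
C-E(k)+d^2W\le C-T-\frac54 .
\]

Lemma 2 completes the proof. □

The same proof applies if the constraints \(0<a_0\le\gamma/2\le a_i\le\gamma\), for \(i\ge1\), are added to the problem. Thus [PQ] remains hard when every instrument must be funded and the one on the convex part is specified in advance.

### 4.4. Limits on pseudo-polynomial algorithms and approximation schemes

Both reductions use a budget of only \(L\,H^{O(1)}\). This allows us to transfer running-time exponents without loss. Let \(|I|\) denote the encoding length of an instance.

**Theorem 3.** *Let \(0<\alpha<1\), and suppose that one of the following holds.*

(a) *[PQ], or the class in Theorem 1, can be solved in time \(A^\alpha|I|^{O(1)}\).*

(b) *For every \(\varepsilon\), a \((1-\varepsilon)\)-approximate solution of [PQ] can be found in time \(\varepsilon^{-\alpha/2}|I|^{O(1)}\).*

*Then satisfiability of CNF formulas with \(n\) variables and at most \(2^{\sqrt n}\) clauses, of unrestricted width, can be decided in time \(2^{(\alpha+o(1))n}\).*

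**Proof.** We first apply Schuler's width reduction [17] with \(k=\lceil n^{3/4}\rceil\). While some clause has more than \(k\) literals, branch into two formulas. In one, shorten the clause to its first \(k\) literals. In the other, set those literals to false and simplify. A formula is satisfiable exactly when one of its two children is.

If there are \(m\) clauses, a path in this tree contains at most \(m\) shortenings and at most \(n/k\) assignment steps. A leaf is determined by the positions of the assignment steps on its path. There are therefore at most \((m+n+1)^{n/k}=2^{o(n)}\) leaves.

At each leaf, Lemma 2 gives a system with \(H=2^{o(n)}\) and \(L\le2^{n+o(n)}\). The constructions in Theorems 1 and 2 turn it, in time \(2^{o(n)}\), into an instance with

\[
|I|=2^{o(n)},\qquad A\le2^{n+o(n)}.
\]

Under (a), all these instances can be solved in total time \(2^{(\alpha+o(1))n}\).

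For (b), the optimal return in the construction of Theorem 2 is at most \((W+1)\gamma^2/2\le A^2\). With \(\varepsilon=1/(2A^2)\), an approximate solution loses at most \(1/2\). The bounds for solvable and unsolvable systems differ by \(1\), so its value decides the system. Finally, \(\varepsilon^{-\alpha/2}=O(A^\alpha)\). □

Proposition 1(c) and (d) attain the exponents \(1\) and \(1/2\), up to logarithmic factors. Both exponents are therefore optimal for [PQ], unless exhaustive search for these formulas can be improved exponentially. Under the same assumption, the exponent \(1\) is optimal for [KPSI] in general.

## 5. Hardness with three instruments

The reductions above use many instruments, and for quadratic pieces this is necessary unless P = NP. Indeed, when \(N\) is fixed we can enumerate one piece of each curve and apply the algorithm of [4]. With pieces of degree four, the ridge of good solutions can bend, and three instruments suffice.

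We use the following theorem of Manders and Adleman [16]. Given natural numbers \(u,m,R\) in binary, it is NP-complete to decide whether some integer \(x\) satisfies

\[
x^2\equiv u\pmod m,\qquad 0\le x\le R. \tag{8}
\]

We may assume that \(m\ge2\) and \(0\le u<m\). Since the congruence is invariant under \(x\mapsto x-m\) and \(x\mapsto m-x\), we may also assume that \(R\le m/2\).

**Theorem 4.** *[KPSI] with \(N=3\) is NP-hard in each of the following cases.*

(a) *On \([0,A]\), the return functions are a convex quadratic, a concave quartic, and a concave cubic.*

(b) *The return functions are \(\mu,2\mu,4\mu\), where the S-curve \(\mu\) is part of the input. It consists of three polynomial pieces of degree at most four, followed by a constant piece.*

**Proof.** Set

\[
K=9m^4,\qquad B=(K+1)R+m,\qquad g(x)=x^2-u,\qquad G(x)=x^3/3-ux,
\]

and define

\[
\begin{aligned}
\phi_0(x)&=m^2K(B-x)^2,\\
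\phi_1(a)&=-m^2K(K+1)a^2-2mK\,G(a)-g(a)^2,\\
\phi_2(b)&=-m^2(K+1)b^2+2mK\,G(b/K).
\end{aligned}
\]

The function \(\phi_0\) is convex. Since \(B/K\le R+1\le m\), on \([0,B]\) we have

\[
\begin{aligned}
-\phi_1''(a)&=2m^2K(K+1)+4mKa+12a^2-4u>0,\\
-\phi_2''(b)&=2m^2(K+1)-4mb/K^2>0.
\end{aligned}
\]

For non-negative integers \(a,b\) with \(a+b\le B\), let

\[
D(a,b)=-\phi_0(B-a-b)-\phi_1(a)-\phi_2(b),\qquad t=b-Ka,\qquad r=mt-g(a).
\]

Direct expansion gives

\[
K(K+1)a^2+(K+1)b^2-K(a+b)^2=t^2
\]

and

\[
K\bigl(G(b/K)-G(a)\bigr)=t\,g(a)+\frac{t^2}{3K}\left(2a+\frac bK\right).
\]

Therefore

\[
D(a,b)=r^2-\frac{2mt^2}{3K}\left(2a+\frac bK\right). \tag{9}
\]

We claim that \(\min D\le0\) exactly when (8) has a solution.

Suppose that \(a\) solves (8). Then \(t=(a^2-u)/m\) is an integer in \([0,m/4]\). Taking \(b=Ka+t\) gives \(a+b\le B\) and \(r=0\), so \(D(a,b)\le0\).

Suppose next that (8) has no solution, and consider any feasible \((a,b)\).

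*Case 1: \(a\le R\).* The integer \(r\) is non-zero. Since \(|g(a)|\le m^2\), we have \(|t|\le(|r|+m^2)/m\le2m|r|\). Also \(2a+b/K\le3m\). By (9),

\[
D(a,b)\ge r^2\left(1-\frac{8m^4}{K}\right)>0.
\]

*Case 2: \(a\ge R+1\).* Now \(t=(a+b)-(K+1)a\le m-K-1\le-2\). Thus \(0\le b/K<a\) and \(|t|/K\le a\), so the term subtracted in (9) is at most \(2m|t|a^2\). On the other hand,

\[
r^2=\bigl(m|t|+g(a)\bigr)^2\ge m^2t^2+2m|t|(a^2-u).
\]

Hence \(D(a,b)\ge m|t|\,(m|t|-2u)>0\). This proves the claim, and Lemma 1 gives (a).

For (b), take the curves \(\nu_0,\nu_1,\nu_2\) from Lemma 1. Define a continuous function \(\mu\) by \(\mu(0)=0\) and

\[
\mu'(iB+x)=2^{-i}\nu_i'(x),\qquad 0<x<B,\quad i=0,1,2,
\]

with \(\mu\) constant beyond \(3B\). It is convex on \([0,B]\). Since \(0.9\le\nu_i'\le1.1\), its slope drops at \(2B\) and at \(3B\), so it is concave on \([B,\infty)\).

Give instrument \(i\) the return \(2^i\mu\), and let \(A=4B\). Its marginal return is at least \(1.8\) below \(iB\) and at most \(1.1\) above \(iB\).

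Take an optimal allocation that spends the whole budget, so that \(\sum_i(a_i-iB)=B\). If \(a_i<iB\) for some \(i\), then \(a_j>jB\) for some \(j\), and moving one unit from \(j\) to \(i\) increases the return. Hence the numbers \(x_i=a_i-iB\) are non-negative and sum to \(B\). Every allocation of this form has return

\[
\sum_i2^i\mu(iB)+\sum_i\nu_i(x_i).
\]

The instance is therefore equivalent to the one in (a). □

Theorem 4 is sharp in both the number of instruments and the degree, unless P = NP. For \(N=2\), spending the whole budget leaves a piecewise polynomial in one integer variable, which can be maximized in polynomial time. For \(N=3\) and degree at most three, each choice of pieces leaves a cubic over the integer points of a rational polygon, which is polynomially solvable by [6].

## 6. Concluding remarks

With integer investments, deciding which instruments to fund is only one source of difficulty in *S*-curve allocation. Rounding is another, and it suffices for NP-hardness. For the symmetric quadratic curve, the problem is easy with equal weights and easy with continuous investments, but hard when unequal weights and integrality are combined. Our hard instances have large budgets and small relative gaps, as Proposition 1 shows they must.

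Two questions remain open here. Theorem 2 uses the constant curvature of the two arcs, and we do not know whether multiples of a single logistic curve are also hard. Theorem 3 uses a growing number of instruments, and we have not determined the best exponent of \(A\) for three.

## Appendix. Proof of Proposition 1

**(a)** If \(A\ge N\gamma\), saturate every instrument. Otherwise, sort the weights so that \(c_1\ge\dots\ge c_N\). Some optimal solution spends the budget and has \(\gamma\ge a_1\ge\dots\ge a_N\). By strict convexity, at most one investment lies in \((0,\gamma/2)\), as in [3].

Let \(n\) investments be at least \(\gamma/2\). If \(n=0\), then \(a_1=A\). Otherwise, put \(x=a_{n+1}\) and \(\rho_n=\sum_{i\le n}1/c_i\), with \(x=c_{N+1}=0\) if \(n=N\). Funded instruments have equal marginal returns, so

\[
a_i=\gamma-\frac{n\gamma+x-A}{c_i\rho_n},\qquad i\le n.
\]

For each \(n\), the conditions \(0\le x\le\gamma/2\le a_n\le\gamma\) define an interval of feasible values of \(x\). On this interval the return is

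\[
\frac{\gamma^2}{2}\sum_{i\le n}c_i-\frac{(n\gamma+x-A)^2}{\rho_n}+c_{n+1}x^2.
\]

With prefix sums, each of these quadratics is maximized in constant time.

**(b)** The increments of an *S*-curve at consecutive integers are unimodal, because the increment that straddles \(\beta\) is at least the smaller of its two neighbours. On the integers, the curve is therefore convex up to some integer \(\beta'\) and concave from \(\beta'\) onward.

By the exchange argument of [3], some optimal allocation that spends the budget has at most one investment strictly between \(0\) and \(\beta'\). For identical curves, the investments of at least \(\beta'\) can be equalized to within one unit. Thus, for some integer \(b\), we may assume that \(n_1\) instruments receive \(b\), another \(n_2\) receive \(b+1\), one receives the remainder, and the others receive nothing.

For each pair \((n_1,n_2)\), the return is a piecewise polynomial in \(b\). It suffices to test the feasible integers next to its endpoints, its breakpoints, and the isolated real roots of its derivative. This takes polynomial time.

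**(c)** Use the recursion

\[
V_0(y)=0,\qquad V_i(y)=\max_{0\le k\le y}\{V_{i-1}(k)+\mu_i(y-k)\},\qquad 0\le y\le A.
\]

Subdivide the array of pairs \((y,k)\) into dyadic squares until each square lies in one of the regions \(y<k\), \(0\le y-k\le\beta_i'\), or \(y-k>\beta_i'\). Only squares crossed by one of two diagonal lines are subdivided. The side lengths therefore total \(O(A)\) at each level.

On a square in either of the last two regions, the entries form a Monge or inverse Monge matrix. Its row maxima can be found in time linear in its side length [2]. Each stage thus takes \(O(A\log(A+1))\) operations. Eppstein [10] gives finer bounds for recursions of this kind.

**(d)** Let \(U=\min\{A,\gamma\}\). If \(U^2<2N/\varepsilon\), replace the budget by \(\min\{A,N\lceil\gamma\rceil\}\le N(U+1)\) and apply (c).

Otherwise, use (a) to find a continuous optimum that spends the budget. Round each coordinate to its floor or ceiling so that the sum is preserved. Zero coordinates do not move, and the positive ones have equal marginal returns, so the first-order changes cancel. Since \(\sigma_\gamma'\) is 2-Lipschitz, the loss is at most \(N\max_ic_i\). By (1), the integer optimum is at least \((U^2/2)\max_ic_i\). The relative loss is therefore at most \(2N/U^2\le\varepsilon\). □
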